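# Online variance minimization on the unit sphere of an arbitrary norm

Claude

*Autonomous unpublished manuscript*

**Abstract** We study online variance minimization when the parameter space is the unit sphere of an arbitrary norm on $\mathbb R^n$. In each trial the learner chooses a mixture of unit vectors $w$ and pays the expected variance $w^\top Cw$, where the covariance matrix $C$ gives no unit vector a variance above one. For the Euclidean norm, Matrix Hedge has regret at most $\sqrt{2L\ln n}+\ln n$ if the best unit vector has total variance at most $L$. We show that this rate does not depend on the norm. For every norm the minimax regret is $\Theta(\sqrt{L\ln n}+\ln n)$, with absolute constants. It is $(1+o(1))\sqrt{2L\ln n}$ when $n$ and $L/\ln n$ grow, and for $L=0$ it is exactly $\frac12+\frac13+\dots+\frac1n$. Our algorithms obtain Euclidean structures from ellipsoids inscribed in the unit ball, which they choose from the data. For the maximum norm the regret becomes linear in $n$ if the variance is maximized instead, or if the learner is confined to one convex face of the sphere.

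**Keywords** Online learning · Variance minimization · Matrix Hedge · Minimax regret · Normed spaces · John's ellipsoid

## 1 Introduction

In the expert setting a learner spreads its weight over $n$ experts whose losses lie in $[0,1]$. If some expert has total loss at most $L$, then the Hedge algorithm loses at most $\sqrt{2L\ln n}+\ln n$ more than the best expert (Freund and Schapire 1997). Warmuth and Kuzmin (2012) replaced the loss vector by a covariance matrix $C$ and charged the parameter vector $w$ its variance $w^\top Cw$. They treated two parameter spaces. On the probability simplex they bounded the entries of $C$ and used the Exponentiated Gradient algorithm. On the Euclidean sphere they bounded the eigenvalues of $C$ and introduced Matrix Hedge. The two analyses are different, but both give regret $O(\sqrt{L\ln n}+\ln n)$.

The first space is part of the $\ell_1$ sphere and the second is the $\ell_2$ sphere. Up to scaling, the two assumptions on $C$ are instances of one condition:

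$$0\le u^\top Cu\le\|u\|^2\quad\text{for all }u\in\mathbb R^n. \tag{1.1}$$

This raises the question that we answer here: *on the unit spheres of which norms is the regret logarithmic in the dimension?*

The question already arises for portfolios with short positions. Over the whole $\ell_1$ ball the least risky portfolio is the empty one, so the gross exposure $\|w\|_1$ should be fixed at one. The parameter space is then the $\ell_1$ sphere, which is neither convex nor Euclidean.

Fix a norm $\|\cdot\|$ on $\mathbb R^n$, where $n\ge2$. Let $\mathcal C$ be the set of symmetric matrices satisfying (1.1). As in the Euclidean case, the learner may randomize. Only the expected dyad matters, so the parameter class is

$$\mathcal W=\operatorname{conv}\{ww^\top:\|w\|=1\}.$$

In trial $t$ the learner chooses $W^{t-1}\in\mathcal W$, then receives some $C^t\in\mathcal C$ and pays $\operatorname{tr}(W^{t-1}C^t)$. With $C^{\le t}=\sum_{q\le t}C^q$, the total losses of the algorithm and of the best unit vector are

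$$L_{\rm alg}=\sum_{t=1}^T\operatorname{tr}(W^{t-1}C^t),\qquad L^*=\min_{\|u\|=1}u^\top C^{\le T}u.$$

The *minimax regret* $R(L)$ is the infimum over algorithms of the supremum of $L_{\rm alg}-L^*$ over all finite sequences with $L^*\le L$.

The answer is that the regret is logarithmic for all norms, and that all norms are essentially equally hard. We prove

$$R(L)=\Theta\big(\sqrt{L\ln n}+\ln n\big)\quad\text{for all }L\ge0, \tag{1.2}$$

$$R(L)=(1+o(1))\sqrt{2L\ln n}\quad\text{as }n\to\infty\text{ and }L/\ln n\to\infty, \tag{1.3}$$

$$R(0)=\tfrac12+\tfrac13+\dots+\tfrac1n. \tag{1.4}$$

The constants in (1.2) and the convergence in (1.3) are uniform over all norms. The algorithm behind (1.2) needs to know neither $L$ nor $T$.

### 1.1 Minimizing versus maximizing

On the Euclidean sphere, replacing $C$ by $I-C$ turns minimization into maximization. Other norms have no such symmetry. For the maximum norm, each of the following variants has regret $\Omega(n)$ (see Appendix B):

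- maximizing the variance over the sphere for $n-1$ trials;
- minimizing it over the convex face $w_1=1$, with $L^*=0$;
- minimizing it over the non-negative part of the sphere, with $L^*=0$.

The first example shows that (1.2) cannot follow from a complexity measure that ignores the sign of the loss. The other two show that the whole sphere can be exponentially easier than its parts.

The reason is that minimizing over a whole sphere produces an ellipsoid. Suppose that the best unit vector so far has loss $\ell>0$. Then $Q=C^{\le t}/\ell$ satisfies $u^\top Qu\ge\|u\|^2$ for all $u$, and so $C\preceq Q$ for *every* matrix $C$ that may arrive later. Moreover, a unit vector with large $u^\top Qu$ has already lost too much to be a serious competitor. Thus in the Euclidean structure given by $Q$, the future covariance matrices and the relevant comparators are both bounded. This is what Matrix Hedge needs. The argument gives nothing while $\ell$ is tiny, and that period requires a new algorithm.

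### 1.2 Relation to previous work

The closest work is Warmuth and Kuzmin (2012), which contains the Euclidean upper bound. Matrix Hedge is a case of the update of Tsuda et al. (2005) and was found independently by Arora and Kale (2007). Nie et al. (2013) proved matching lower bounds for Euclidean online PCA. They also observed that non-negativity of the losses can change the optimal rate. Later work reduced the running time in the Euclidean case (Allen-Zhu and Li 2017; Carmon et al. 2019).

We know of no earlier treatment of general spheres. The available tool is Matrix Hedge with Bregman projections (Herbster and Warmuth 2001; Warmuth and Kuzmin 2008; Hazan et al. 2012). In a fixed Euclidean structure in which all $C\preceq I$, a unit vector can have squared length $n$. The standard analysis then gives $O(\sqrt{Ln\ln n}+n\ln n)$. We remove the factor $n$ from both terms.

General theories of regret use sequential complexities (Rakhlin et al. 2015) or martingale type (Srebro et al. 2011). These quantities are symmetric in the sign of the loss and depend strongly on the geometry. For instance, the type 2 constant of the space of bilinear forms on $\ell_p^n$ is at least of order $n^{1/2-1/p}$ for $p\ge2$ (Bandeira et al. 2024). The small-loss bounds of Mayo (2026) concern linear losses on $\ell_p$ balls and depend on $p$.

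We borrow several ideas. Bubeck et al. (2012) used the contact points of John's ellipsoid as a mixed strategy for exploration. Exploiting the optimality conditions of an extremal ellipsoid goes back to John (1948) and Lewis (1979), and our separation step is the one behind the factorization theorem of Pietsch (1967). Letting the data choose the Euclidean structure is familiar from adaptive gradient methods (Duchi et al. 2011) and from online sparsification (Goranci et al. 2026). Our lower bound combines the barrier method of Batson et al. (2012) with the random adversaries of the expert setting (Cesa-Bianchi et al. 1997; Nie et al. 2013).

### 1.3 Outline of the paper

Section 2 gives an algorithm with loss $O(L^*+\ln n)$. In Sect. 3 we use it for an initial period, continue with Matrix Hedge, and obtain the upper bounds in (1.2) and (1.3). Section 4 proves (1.4) and the matching lower bounds. Open problems are discussed in Sect. 5. Two auxiliary lemmas are proved in Appendix A, and the examples of Sect. 1.1 in Appendix B.

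## 2 Variance minimization when the best variance is small

We first aim only for a loss within a constant factor of $L^*+\ln n$. After some definitions we motivate a potential, and then show that its relative drop in each trial pays for the loss of the algorithm.

### 2.1 Definitions

We write $|x|$ for the Euclidean norm, $\|A\|_F$ for the Frobenius norm, and $x_+=\max(x,0)$. Scalar functions act on symmetric matrices through their eigenvalues. For convex $f$, Jensen's inequality gives

$$\operatorname{tr}f(A)\ge\sum_if(A_{ii}). \tag{2.1}$$

For symmetric $S$ let $\lambda(S)=\min_{\|u\|=1}u^\top Su$. This function is superadditive, and $\lambda(S)\le\lambda(S+C)\le\lambda(S)+1$ for $C\in\mathcal C$.

The ellipsoids inscribed in the unit ball are described by

$$\mathcal E=\{\Theta\succeq0:\ \|\Theta^{1/2}x\|\le|x|\text{ for all }x\}.$$

An equivalent condition is that $y^\top\Theta y\le1$ for all $y$ in the dual unit ball. Hence $\mathcal E$ is compact and convex. Directly from the definitions,

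$$0\preceq\Theta^{1/2}C\Theta^{1/2}\preceq I\quad\text{for }\Theta\in\mathcal E,\ C\in\mathcal C, \tag{2.2}$$

$$Q^{-1}\in\mathcal E\iff\lambda(Q)\ge1\quad\text{for }Q\succ0. \tag{2.3}$$

We change coordinates freely. Under $u\mapsto Mu$, the matrices in $\mathcal W$ and $\mathcal E$ transform as $W\mapsto MWM^\top$, and covariance matrices as $C\mapsto M^{-\top}CM^{-1}$. Losses are unchanged, and so are the eigenvalues of $\Theta^{1/2}S\Theta^{1/2}$, since they are those of $\Theta S$.

We use *John's theorem* (John 1948; Ball 1997) in the following form. Every normed space of dimension $d$ has coordinates in which $\|u\|\le|u|\le\sqrt d\,\|u\|$, and in which there are finitely many *contact points* $v_i$ and probabilities $p_i$ with

$$\|v_i\|=|v_i|=1,\qquad|v_i\cdot u|\le\|u\|\text{ for all }u,\qquad\sum_ip_iv_iv_i^\top=\frac Id. \tag{2.4}$$

We call these *John coordinates*.

### 2.2 Algorithm and motivation

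The normalizer $\operatorname{tr}\exp(-\eta S)$ of Matrix Hedge is a weighted average, over thresholds $\theta$, of the number of eigenvalues of $S$ below $\theta$. For a general norm we measure the eigenvalues relative to an inscribed ellipsoid. We smooth the count and choose, *separately for each threshold*, the ellipsoid that makes it smallest.

The thresholds are indexed by *levels* $j\in\mathbb Z$:

$$\theta_j=\begin{cases}j&j\ge1,\\2^{j-1}&j\le0,\end{cases}\qquad m_j=\max(1,j),\qquad b_j=9m_j.$$

Let $j^+$ be the level whose threshold is $4\theta_j$. Thus $j^+=4j$ for $j\ge1$ and $j^+=j+2$ for $j\le0$. The map $j\mapsto j^+$ is injective, and

$$\theta_j\le m_j,\qquad\frac{\theta_j}{\theta_{j-1}}-1\le\frac2{m_j},\qquad j^+-j\le3m_j. \tag{2.5}$$

The smoothing uses the functions

$$h_j(z)=\begin{cases}1&z\le1,\\(2-z)^{b_j}&1\le z\le2,\\0&z\ge2,\end{cases}\qquad f_j(z)=\int_z^\infty h_j(x)^2\,dx,\qquad g_j=(h_j-2^{-b_j})_+.$$

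Each $f_j$ is convex and continuously differentiable, with $f_j'=-h_j^2$. Also $f_{j-1}\ge f_j$, and $(1-z)_+\le f_j(z)\le2$ for $z\ge0$.

For $S\succ0$, the smoothed count at level $j$ is

$$Z_j(S)=\min_{\Theta\in\mathcal E}\operatorname{tr}f_j\big(\Theta^{1/2}S\Theta^{1/2}/\theta_j\big).$$

It lies in $[0,2n]$ and satisfies

$$Z_j(S)=0\ \text{ if }2\theta_j\le\lambda(S),\qquad Z_j(S)\ge\tfrac12\ \text{ if }\theta_j\ge2\lambda(S). \tag{2.6}$$

For the first claim take $\Theta=\lambda(S)S^{-1}$, which lies in $\mathcal E$ by (2.3). For the second it suffices that the smallest eigenvalue $\mu$ of $\Theta^{1/2}S\Theta^{1/2}$ is at most $\lambda(S)$. If $\Theta$ is singular, then $\mu=0$. Otherwise $S\succeq\mu\Theta^{-1}$ and (2.3) applies.

Our potential is

$$\Psi(S)=\sum_{j\in\mathbb Z}\psi_j,\qquad\text{where }\psi_j=8^{-j}Z_j(S).$$

It is finite and positive by (2.6). Call level $j$ *good* if $\psi_j>0$, $\psi_{j-1}\le4\psi_j$ and $\psi_{j^+}\le4\psi_j$. Every other level has $\psi_j\le\frac14(\psi_{j-1}+\psi_{j^+})$. Summing this inequality gives

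$$\sum_{j\text{ good}}\psi_j\ge\tfrac12\Psi(S). \tag{2.7}$$

For each level, fix a minimizer $\Theta$ in the definition of $Z_j(S)$ and put

$$A=\Theta^{1/2}S\Theta^{1/2}/\theta_j,\qquad V_j=\Theta^{1/2}g_j(A)^2\,\Theta^{1/2}.$$

Under a change of coordinates $V_j$ transforms like $W$, because $\Theta^{1/2}p(A)\Theta^{1/2}=p(\Theta S/\theta_j)\Theta$ for every polynomial $p$. Lemma 2.2 will show that for each good level there is a $W_j\in\mathcal W$ with

$$\frac{m_jZ_j(S)}{512}\,W_j\preceq V_j. \tag{2.8}$$

The *Level algorithm* starts with $S^0=I/n$ in John coordinates, so that $S^0\in\mathcal C$ and $\lambda(S^0)\ge1/n$. It maintains $S^t=S^0+C^{\le t}$. In trial $t$ it computes the above quantities for $S=S^{t-1}$ and predicts

$$W^{t-1}=\frac{\sum_{j\text{ good}}\psi_jW_j}{\sum_{j\text{ good}}\psi_j}. \tag{2.9}$$

This matrix lies in $\mathcal W$, since $\mathcal W$ is compact and convex.

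### 2.3 Proof of relative loss bounds

The first lemma bounds the drop of a single count.

**Lemma 2.1** *For every $S\succ0$, every level $j$ and every $C\in\mathcal C$,*

$$Z_j(S)-Z_j(S+C)\ge\frac{\operatorname{tr}(V_jC)}{37m_j}.$$

*Proof* We omit the index $j$ and begin with a scalar inequality. The function $g$ is monotone and varies only on $[1,\frac32]$, where $|g'(x)|=bh(x)/(2-x)$. So $|g'|\le2bh$ almost everywhere. Since $h$ is monotone as well, integration over the interval between $z$ and $z'$ gives

$$\begin{aligned}f(z)-f(z')-f'(z')(z-z')&=\int|h(x)^2-h(z')^2|\,dx\\&\ge\int h(x)\,|g(x)-g(z')|\,dx\\&\ge\frac1{2b}\int|g'(x)|\,|g(x)-g(z')|\,dx=\frac{(g(z)-g(z'))^2}{4b}.\end{aligned}$$

Let $B=\Theta^{1/2}C\Theta^{1/2}$ and $A'=A+B/\theta$. We lift the inequality to matrices as in the usual proof of Klein's inequality. Let $(z_i,a_i)$ and $(z'_k,a'_k)$ be orthonormal eigensystems of $A$ and $A'$. Apply the scalar inequality to $z_i,z_k'$, multiply by $(a_i\cdot a'_k)^2$, and sum over $i$ and $k$. The result is

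$$\operatorname{tr}f(A)-\operatorname{tr}f(A')\ge\frac1\theta\operatorname{tr}\big(h(A')^2B\big)+\frac1{4b}\|g(A)-g(A')\|_F^2.$$

Put $x=\|B^{1/2}g(A')\|_F$ and $y=\|g(A)-g(A')\|_F$. As $h^2\ge g^2$, the right-hand side is at least

$$\frac{x^2}\theta+\frac{y^2}{4b}\ge\frac{(x+y)^2}{\theta+4b}.$$

By (2.2) and the triangle inequality, $(x+y)^2\ge\|B^{1/2}g(A)\|_F^2=\operatorname{tr}(VC)$. To finish, note that $\theta+4b\le37m$, that $Z(S)=\operatorname{tr}f(A)$, and that $Z(S+C)\le\operatorname{tr}f(A')$. □

The next lemma turns the optimality of the ellipsoid into a mixture of unit vectors.

**Lemma 2.2** *For every $S\succ0$ and every good level $j$, some $W_j\in\mathcal W$ satisfies (2.8).*

*Proof* Choose coordinates in which $S=\theta_jI$ and the minimizer is diagonal, say $\Theta=\operatorname{diag}(z_i)$. Then $A=\Theta$. In this proof we write $m=m_j$, $\varepsilon=2^{-9m}$, $\bar h_i=h_j(z_i)$ and $\bar g_i=g_j(z_i)$, so that $V_j=\operatorname{diag}(z_i\bar g_i^2)$.

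The matrix $\Theta$ minimizes $\operatorname{tr}f_j$ over the convex set $\mathcal E$, and the gradient there is $-\operatorname{diag}(\bar h_i^2)$. Therefore

$$\sum_i\bar h_i^2\,\Theta'_{ii}\le\sigma:=\sum_i\bar h_i^2z_i\qquad\text{for all }\Theta'\in\mathcal E. \tag{2.10}$$

We apply this to three different ellipsoids.

First let $\Theta'$ be the minimizer at level $j-1$, and let $r=\theta_j/\theta_{j-1}$. By (2.1), convexity and (2.10),

$$Z_{j-1}\ge\sum_if_j(r\Theta'_{ii})\ge\sum_i\big(f_j(z_i)-\bar h_i^2(r\Theta'_{ii}-z_i)\big)\ge Z_j-(r-1)\sigma.$$

A good level has $Z_{j-1}\le Z_j/2$. With (2.5) we get

$$\sigma\ge mZ_j/4>0. \tag{2.11}$$

Next let $\Theta'$ be the minimizer at level $j^+$, and let $J=\{i:\bar h_i\le2\varepsilon\}$. By (2.1) and (2.10),

$$Z_{j^+}\ge\sum_i\Big(1-\frac{\Theta'_{ii}}4\Big)_+\ge\sum_{i\in J}\frac{\bar h_i^2}{4\varepsilon^2}\Big(1-\frac{\Theta'_{ii}}4\Big)\ge\frac1{4\varepsilon^2}\Big(\sum_{i\in J}\bar h_i^2-\frac\sigma4\Big).$$

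Since the level is good, (2.5) and (2.11) give $Z_{j^+}\le4\cdot8^{3m}Z_j\le16\cdot2^{9m}\sigma$. Hence $4\varepsilon^2Z_{j^+}\le\sigma/8$, and so $\sum_{i\in J}\bar h_i^2\le3\sigma/8$. Because $\bar h_i=0$ whenever $z_i\ge2$, it follows that

$$\sum_{i\notin J}\bar h_i^2z_i\ge\sigma-2\cdot\frac{3\sigma}8=\frac\sigma4.$$

For $i\notin J$ we have $\bar g_i\ge\bar h_i/2$ and $\sqrt{z_i}\ge z_i/\sqrt2$. Thus

$$\sum_i\sqrt{z_i}\,\bar g_i\bar h_i\ge\frac\sigma{8\sqrt2}. \tag{2.12}$$

Finally let $Q$ be any symmetric matrix with $\lambda(Q)\ge1$, and take $\Theta'=Q^{-1}$, as (2.3) permits. We use (2.10), the Cauchy–Schwarz inequality, the fact that $Q_{ii}(Q^{-1})_{ii}\ge1$, and (2.12):

$$\sigma\operatorname{tr}(QV_j)\ge\Big(\sum_i\bar h_i^2(Q^{-1})_{ii}\Big)\Big(\sum_iz_i\bar g_i^2Q_{ii}\Big)\ge\Big(\sum_i\sqrt{z_i}\,\bar g_i\bar h_i\Big)^2\ge\frac{\sigma^2}{128}.$$

With $\nu=mZ_j/512$, inequality (2.11) now gives

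$$\operatorname{tr}(QV_j)\ge\nu\qquad\text{whenever }\lambda(Q)\ge1. \tag{2.13}$$

Suppose that $V_j/\nu$ lies outside the closed convex set $\{W+P:W\in\mathcal W,\ P\succeq0\}$. Then some symmetric $Q$ satisfies

$$\operatorname{tr}(QV_j)/\nu<\inf_{W,P}\operatorname{tr}\big(Q(W+P)\big).$$

The infimum is finite, so $Q\succeq0$ and the infimum equals $\lambda(Q)$. The left-hand side is then non-negative, so $\lambda(Q)>0$. Now $Q/\lambda(Q)$ contradicts (2.13). □

The two lemmas give the bound of this section. We have not tried to make the constant small.

**Theorem 2.1** *Let $K=37888$. For every norm and every sequence in $\mathcal C$, the Level algorithm satisfies*

$$L_{\rm alg}\le K(5L^*+16\ln n).$$

*Proof* By Lemma 2.1 no count increases. Combining that lemma with (2.7)–(2.9), we obtain

$$\Psi(S^{t-1})-\Psi(S^t)\ge\sum_{j\text{ good}}\frac{\psi_j\operatorname{tr}(W_jC^t)}{37\cdot512}\ge\frac{\Psi(S^{t-1})\operatorname{tr}(W^{t-1}C^t)}K.$$

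Since $\ln(1-x)\le-x$, summing over the trials yields $L_{\rm alg}\le K\ln\big(\Psi(S^0)/\Psi(S^T)\big)$.

By (2.6), only levels with $2^{-j}<n$ contribute to $\Psi(S^0)$. So $\Psi(S^0)\le2n\cdot\frac87n^3\le3n^4$. At the end $\lambda(S^T)\le L^*+1$, and (2.6) for $j=\lceil2L^*\rceil+2$ gives $\Psi(S^T)\ge\frac12\,8^{-2L^*-3}$. Therefore

$$L_{\rm alg}\le K\big(\ln(6n^4)+(2L^*+3)\ln8\big)\le K(5L^*+16\ln n).\qquad\square$$

## 3 Variance minimization when the best variance is large

Once every unit vector has suffered some loss, the past data supply a Euclidean structure in which Matrix Hedge can be run. This reduces the factor in front of $L^*$ to one.

### 3.1 Definitions

The matrices in $\mathcal W$ need not have trace one. We therefore use the unnormalized quantum relative entropy

$$\Delta(U,W)=\operatorname{tr}(U\log U-U\log W)+\operatorname{tr}W-\operatorname{tr}U\ \ge0.$$

The *projection* of $\tilde W\succ0$ is the minimizer $W$ of $\Delta(\cdot,\tilde W)$ over $\mathcal W$. It is strictly positive definite. Indeed, $\mathcal W$ contains such a matrix, and at a singular point the derivative in its direction is $-\infty$. The generalized Pythagorean theorem for Bregman projections (see Herbster and Warmuth 2001) gives

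$$\Delta(U,W)\le\Delta(U,\tilde W)\qquad\text{for all }U\in\mathcal W. \tag{3.1}$$

We also need the Golden–Thompson inequality $\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)$ for symmetric $A,B$ (Bhatia 1997). From now on $c$ denotes a positive absolute constant whose value may change.

### 3.2 Algorithm and motivation

Suppose that $\ell=\lambda(C^{\le t_0})>0$. A *period* with learning rate $\eta>0$ that begins after trial $t_0$ works in coordinates in which $C^{\le t_0}=\ell I$. There $\|u\|\le|u|$, so $C\preceq I$ for all $C\in\mathcal C$. We set

$$\tilde W^{t_0}=I/n,\qquad\tilde W^t=\exp(\log W^{t-1}-\eta C^t)\quad(t>t_0),$$

and always let $W^t$ be the projection of $\tilde W^t$.

A comparator $u$ with large $|u|$ is far from the start matrix in relative entropy. However, it entered the period with loss $\ell|u|^2$. For large enough $\ell$, this old loss pays for the additional entropy.

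### 3.3 Relative loss bounds

Under one condition, a period obeys exactly the Hedge bound.

**Lemma 3.1** *Let a period consist of the trials $t_0+1,\dots,t_1$, and let $\ell'=\lambda(C^{\le t_1})$. If $\eta\ell\ge\ln(n\ell'/\ell)$, then the loss of the algorithm in the period is at most*

$$\frac{\eta(\ell'-\ell)+\ln n}{1-e^{-\eta}}.$$

*Proof* Let $u$ be a unit vector attaining $\ell'$, and put $U=uu^\top$ and $s=|u|^2$. Its loss before the period is $s\ell$. So $1\le s\le\ell'/\ell$, and its loss in the period is $\ell'-s\ell$.

The one-step inequality is that of Warmuth and Kuzmin (2012, Appendix B). By Golden–Thompson and $e^{-\eta C}\preceq I-(1-e^{-\eta})C$,

$$\begin{aligned}\Delta(U,W^{t-1})-\Delta(U,\tilde W^t)&=-\eta\operatorname{tr}(UC^t)+\operatorname{tr}W^{t-1}-\operatorname{tr}\tilde W^t\\&\ge-\eta\operatorname{tr}(UC^t)+(1-e^{-\eta})\operatorname{tr}(W^{t-1}C^t).\end{aligned}$$

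We apply (3.1) and sum over the period. This shows that $1-e^{-\eta}$ times the loss of the algorithm is at most $\eta(\ell'-s\ell)+\Delta(U,I/n)$. Furthermore,

$$\Delta(U,I/n)=s\ln(ns)-s+1=\ln n+\int_1^s\ln(nx)\,dx\le\ln n+(s-1)\eta\ell.$$

The terms containing $s$ cancel. □

We first tune the learning rate by doubling. Let $\Lambda_k=2^k\ln(3n)$. Run the Level algorithm until $\lambda(C^{\le t})\ge\Lambda_0$. For each $k\ge0$, begin a new period with $\eta=2^{-k/2}$ after the first trial in which $\lambda(C^{\le t})\ge\Lambda_k$.

**Theorem 3.1** *For every norm and every sequence in $\mathcal C$, this algorithm satisfies*

$$L_{\rm alg}\le L^*+14\sqrt{L^*\ln(3n)}+c\ln n.$$

*Proof* The best loss grows by at most one per trial. By Theorem 2.1, the Level algorithm therefore loses at most $c\ln n$.

In period $k$ we have $\Lambda_k\le\ell\le\ell'\le2\Lambda_k+1\le3\Lambda_k$. Hence $\eta\ell\ge\ln(3n)\ge\ln(n\ell'/\ell)$, and Lemma 3.1 applies. As $\eta/(1-e^{-\eta})\le1+\eta$, the loss in the period is at most

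$$(1+\eta)\Big(\ell'-\ell+\frac{\Lambda_0}\eta\Big)\le\ell'-\ell+2\eta\Lambda_k+\frac{2\Lambda_0}\eta=\ell'-\ell+4\sqrt{\Lambda_k\Lambda_0}.$$

The increments $\ell'-\ell$ sum to at most $L^*$. Only periods with $\Lambda_k\le L^*$ occur, and $4/(1-2^{-1/2})<14$. □

If a bound on $L^*$ is known, then one long final period recovers the leading constant of Hedge.

**Theorem 3.2** *For every norm and every $L\ge0$,*

$$R(L)\le\sqrt{2L\ln n}+c\big(L^{1/3}(\ln n)^{2/3}+\ln n\big).$$

*Proof* Let $x=L/\ln n$. Theorem 3.1 covers $x\le2$, so assume $x>2$. Run the algorithm of that theorem until the best loss reaches $\Lambda=8x^{2/3}\ln n$ or the sequence ends. The regret up to that point is at most $cx^{1/3}\ln n$.

Play the remaining trials as one period with $\eta=\ln(1+\sqrt{2/x})\ge\frac12\sqrt{2/x}$. The condition of Lemma 3.1 holds, because

$$\ln\frac{n\ell'}\ell\le\ln n+\tfrac13\ln x\le\ln n+2x^{1/6}\le4x^{1/6}\ln n\le\eta\Lambda\le\eta\ell.$$

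Lemma 4 of Freund and Schapire (1997) states that for this $\eta$ and $0\le L'\le L$,

$$\frac{\eta L'+\ln n}{1-e^{-\eta}}\le L'+\sqrt{2L\ln n}+\ln n.$$

Taking $L'=L^*-\ell$ completes the proof. □

We can also express the regret in terms of $T$. Let $d_{\rm BM}$ be the Banach–Mazur distance of the norm from the Euclidean norm. Since

$$L^*\|u\|^2\le u^\top C^{\le T}u\le T\|u\|^2,$$

we have $L^*\le T/d_{\rm BM}^2$. Theorem 3.1 then gives regret $O(\sqrt{T\ln n}/d_{\rm BM}+\ln n)$. For the $\ell_p$ sphere this is

$$O\big(n^{-|1/2-1/p|}\sqrt{T\ln n}+\ln n\big).$$

So the bound for a fixed number of trials improves as the norm moves away from the Euclidean one.

## 4 Lower bounds for every norm

We now show that no norm is substantially easier. The contact points of John's ellipsoid take the place of the experts.

### 4.1 The case of zero variance

**Theorem 4.1** *For every norm, $R(0)=\sum_{d=2}^n1/d$.*

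*Proof* For the upper bound, let $X$ be the kernel of $C^{\le t-1}$ and let $d$ be its dimension. Apply John's theorem to the normed space $X$, and predict the contact point $v_i$ with probability $p_i$. Let $d'$ be the dimension of the kernel after the trial. In the John coordinates of $X$, the restriction of the quadratic form $C^t$ has rank $d-d'$ and eigenvalues in $[0,1]$. By (2.4) the loss is at most

$$\frac{d-d'}d\le\sum_{i=d'+1}^d\frac1i.$$

As $L^*=0$, the dimension never falls below one, and the bound follows.

For the lower bound fix $\delta>0$. The adversary keeps a subspace $X$ on which all past matrices vanish, beginning with $\mathbb R^n$. Suppose that $X$ has dimension $d\ge2$. By the Hahn–Banach theorem, the functionals $u\mapsto v_i\cdot u$ that (2.4) provides on $X$ extend to functionals $y_i$ of norm one on $\mathbb R^n$. So $y_iy_i^\top\in\mathcal C$, and $Y=\sum_ip_iy_iy_i^\top$ satisfies $u^\top Yu\ge\|u\|^2/d$ on $X$.

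Choose $P\in\mathcal C$ with kernel $X$. If $W\in\mathcal W$ has $\operatorname{tr}(WP)=0$, then it is a mixture of dyads of unit vectors in $X$, and so $\operatorname{tr}(WY)\ge1/d$. By compactness, $\operatorname{tr}(WP)$ is therefore bounded away from zero on the set

$$\{W\in\mathcal W:\operatorname{tr}(WY)\le1/d-\delta\}.$$

The adversary presents $P$ for as long as the predictions lie in this set. If they never leave it, the regret is unbounded. Once they do, some $y_iy_i^\top$ causes loss at least $1/d-\delta$. The adversary presents it and replaces $X$ by $X\cap\ker y_i$, which has dimension $d-1$.

The game stops at dimension one. Then $L^*=0$ and $L_{\rm alg}\ge\sum_{d=2}^n1/d-n\delta$. □

### 4.2 The general case

We work in John coordinates for $\mathbb R^n$. The next two lemmas are known in substance, and we prove them in Appendix A. The first is the upper barrier argument of Batson et al. (2012).

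**Lemma 4.1** *For every $m\ge1$ there are contact points $u_1,\dots,u_m$, with repetitions allowed, such that $\sum_iu_iu_i^\top\preceq(1+\sqrt{m/n})^2I$.*

Let $\mu(m,\tau)=\tau-\mathbb E\min_{i\le m}N_i$, where the $N_i$ are independent Poisson variables with mean $\tau$.

**Lemma 4.2** *For every $\delta\in(0,1)$ there is a $c_\delta$ such that $\mu(m,\tau)\ge(1-\delta)\sqrt{2\tau\ln m}$ whenever $m\ge c_\delta$ and $\tau\ge c_\delta\ln m$. Also, $\mu(2,\tau)\ge\sqrt\tau/3$ for $\tau\ge1$.*

The adversary presents the dyads of the chosen contact points at random. It mixes in a filler matrix so that the expected covariance is a multiple of the identity.

**Lemma 4.3** *Let $u_1,\dots,u_m$ be contact points with $G=\sum_iu_iu_i^\top\preceq\kappa I$, where $\kappa<m$. Let $\delta\in(0,1)$ and $0<\kappa\tau\le(1-\delta)L$. Then*

$$\big(R(L)+1\big)\Big(1+\min\Big\{1,\frac2{\delta^2L}\Big\}\Big)\ge\frac{m-\kappa}{m-1}\,\mu(m,\tau).$$

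*Proof* For a large integer $M$, the matrix $F=(\kappa I-G)/(M-m)$ lies in $\mathcal C$. Form a list of the $m$ dyads $u_iu_i^\top$ and $M-m$ copies of $F$. The list sums to $\kappa I$. Draw $T=\lfloor\tau M\rfloor$ matrices from it, independently and uniformly, and put $\tau_M=T/M$. Every $W\in\mathcal W$ has trace at least one, so every algorithm has $\mathbb EL_{\rm alg}\ge\kappa\tau_M$.

Let $N_i$ count the draws of the $i$-th dyad and $N_0$ those of $F$. Let $k\in\{1,\dots,m\}$ minimize $N_k$, with ties broken uniformly, and put $\mu_M=\tau_M-\mathbb EN_k\ge0$. The loss of $u_k$ equals

$$\kappa\tau_M+\sum_{i=1}^m(N_i-\tau_M)(u_i\cdot u_k)^2+\big(N_0-(M-m)\tau_M\big)u_k^\top Fu_k.$$

The counts $N_1,\dots,N_m$ are exchangeable, so $k$ is independent of $N_0$ and of $\min_{1\le i\le m}N_i$. Conditioned on $k$, the last term therefore has mean zero, and $N_k-\tau_M$ has mean $-\mu_M$. The other $m-1$ differences $N_i-\tau_M$ have equal conditional means, which must be $\mu_M/(m-1)$. Since $\sum_{i\ne k}(u_i\cdot u_k)^2\le\kappa-1$, every algorithm satisfies

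$$\mathbb E(L_{\rm alg}-L^*)\ge\frac{m-\kappa}{m-1}\,\mu_M. \tag{4.1}$$

As $M\to\infty$, the counts $N_1,\dots,N_m$ converge in distribution to independent Poisson variables, with bounded second moments. Hence $\mu_M\to\mu(m,\tau)$.

The random sequence may violate the constraint $L^*\le L$. To handle this, take any algorithm with regret at most $\rho$ under the constraint. Restart it after each trial in which the best loss since the last restart exceeds $L$. Its regret on each segment is at most $\rho+1$. By superadditivity of $\lambda$, its regret on an arbitrary sequence is at most $(\rho+1)(1+\lfloor L^*/L\rfloor)$.

Now $L^*$ is at most the loss of $u_1$. That loss is a sum of independent variables in $[0,1]$, with mean at most $(1-\delta)L$ and variance at most $L$. So $\mathbb E\lfloor L^*/L\rfloor\le1$. Chebyshev's inequality also gives

$$\mathbb E\lfloor L^*/L\rfloor=\sum_{i\ge1}\Pr(L^*\ge iL)\le\sum_{i\ge1}\frac L{(\delta iL)^2}\le\frac2{\delta^2L}.$$

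Apply (4.1) to the restarted algorithm, and let $M\to\infty$ and $\rho\downarrow R(L)$. □

**Theorem 4.2** *The following hold for every norm, with constants independent of the norm.*

*(a) For every $\varepsilon>0$ there is a $c_\varepsilon$ such that $R(L)\ge(1-\varepsilon)\sqrt{2L\ln n}$ whenever $n\ge c_\varepsilon$ and $L\ge c_\varepsilon\ln n$.*

*(b) $R(L)\ge c(\sqrt{L\ln n}+\ln n)$ for all $n\ge2$ and $L\ge0$.*

*Proof* For (a), fix $\delta\in(0,1)$. Lemma 4.1 lets us use Lemma 4.3 with $m=\lfloor\delta^2n\rfloor$, $\kappa=(1+\delta)^2$ and $\tau=(1-\delta)L/\kappa$. By Lemma 4.2, as $n$ and $L/\ln n$ grow,

$$\frac{R(L)}{\sqrt{2L\ln n}}\ge\frac{(1-\delta)^{3/2}}{1+\delta}-o(1),$$

where the last term does not depend on the norm. Now take $\delta$ small.

For (b), let $c_0\ge6$ be a constant for which (a) holds with $\varepsilon=\frac12$. Theorem 4.1 gives $R(L)\ge R(0)\ge\frac12\ln n$, which settles the case $L\le c_0\ln n$. For larger $L$ and $n\ge c_0$ we use (a).

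In the remaining case $n<c_0$ and $L\ge4$, and it suffices to show $R(L)\ge c\sqrt L$. By (2.4) there are two contact points with $(u_1\cdot u_2)^2\le\frac12$. Apply Lemmas 4.3 and 4.2 with $m=2$, $\kappa=1+2^{-1/2}$, $\delta=\frac12$ and $\tau=L/4$. They give $R(L)+1\ge c\sqrt L$. Finally, $R(L)+1\le3R(L)$, because $R(L)\ge R(0)\ge\frac12$. □

Theorems 3.1, 3.2, 4.1 and 4.2 together prove (1.2)–(1.4).

## 5 Conclusions

We determined the minimax regret of variance minimization on the unit sphere of every norm. It has the order of the regret for $n$ experts, and for large $n$ and $L/\ln n$ it has the same leading constant. The Euclidean structure that Matrix Hedge needs does not have to be given, because the covariance matrices supply one.

The constant in our additive $\ln n$ term is large, and we have not found the sharp constant when $L$ is of order $\ln n$. It is open whether the bound $\sqrt{2L\ln n}+\ln n$ holds unchanged for every norm. Theorem 4.1 shows that it does for $L=0$.

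We make no claim about running time. Our algorithms optimize over $\mathcal E$ and $\mathcal W$, and for some norms even the offline problem is hard. For the $\ell_1$ norm, $1/\lambda(S)=\max_{y\in\{\pm1\}^n}y^\top S^{-1}y$, which contains the maximum cut problem. It would be useful to know the best regret attainable in polynomial time for such norms.

Finally, the non-negative part of the sphere has logarithmic regret for the $\ell_1$ norm, where it is the simplex, and linear regret for the maximum norm. We do not know how to characterize the norms for which it is logarithmic.

## Appendix A: Proofs of the auxiliary lemmas for the lower bound

*Proof of Lemma 4.1* Let $q=\sqrt{m/n}$, $\alpha=q/(1+q)$ and $\phi_b(G)=\operatorname{tr}(bI-G)^{-1}$. We add one dyad at a time and maintain

$$G\prec bI,\qquad\phi_b(G)\le(1-\alpha)n.$$

This holds at the start for $G=0$ and $b=1/(1-\alpha)$.

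Put $b'=b+1/(\alpha n)$ and $H=(b'I-G)^{-1}$. Then

$$\Gamma:=\phi_b(G)-\phi_{b'}(G)\ge\frac{\operatorname{tr}H^2}{\alpha n}.$$

By (2.4), the average of $v^\top H^2v/\Gamma+v^\top Hv$ over the contact points is at most $\alpha+(1-\alpha)=1$. Choose a contact point $v$ for which this quantity is at most one. Then $v^\top Hv<1$, so $G+vv^\top\prec b'I$. By the Sherman–Morrison formula,

$$\phi_{b'}(G+vv^\top)=\phi_{b'}(G)+\frac{v^\top H^2v}{1-v^\top Hv}\le\phi_{b'}(G)+\Gamma=\phi_b(G).$$

After $m$ steps, $b=1/(1-\alpha)+q^2/\alpha=(1+q)^2$. □

*Proof of Lemma 4.2* For integers $1\le k\le\tau$, the bound $k!\le e\sqrt k\,(k/e)^k$ gives

$$\Pr(N_1=k)\ge\frac1{e\sqrt\tau}\exp\Big(-\int_k^\tau\frac{x-k}x\,dx\Big)\ge\frac1{e\sqrt\tau}\exp\Big(-\frac{(\tau-k)^2}{2k}\Big).$$

Let $a=(1-\delta/2)\sqrt{2\ln m}$. If $c_\delta$ is large, then the interval $[\tau-(a+1)\sqrt\tau,\ \tau-a\sqrt\tau]$ contains at least $\sqrt\tau/2$ positive integers. Each of them satisfies

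$$\frac{(\tau-k)^2}{2k}\le\frac{(a+1)^2}{2\big(1-(a+1)/\sqrt\tau\big)}\le(1-\delta/2)\ln m.$$

Hence $\Pr(N_1\le\tau-a\sqrt\tau)\ge m^{\delta/2-1}/(2e)$. We always have $\tau-\min_iN_i\ge-(N_1-\tau)_+$, and $\mathbb E(N_1-\tau)_+\le\sqrt\tau$. By independence,

$$\mu(m,\tau)\ge a\sqrt\tau\Big(1-\exp\big(-m^{\delta/2}/(2e)\big)\Big)-\sqrt\tau.$$

For large $c_\delta$ this is at least $(1-\delta)\sqrt{2\tau\ln m}$.

For the second claim let $D=N_1-N_2$. Then $\mathbb ED^2=2\tau$ and $\mathbb ED^4=2\tau+12\tau^2\le14\tau^2$. Hölder's inequality gives

$$\mu(2,\tau)=\tfrac12\mathbb E|D|\ge\frac{(\mathbb ED^2)^{3/2}}{2(\mathbb ED^4)^{1/2}}\ge\frac{\sqrt\tau}3.\qquad\square$$

## Appendix B: Proofs for the variants with linear regret

Throughout this appendix the norm is the maximum norm.

*Maximization and a single face.* For $t=1,\dots,n-1$, draw independent random signs $s_t$ and present

$$C^t=\tfrac14(e_{t+1}+s_te_1)(e_{t+1}+s_te_1)^\top\in\mathcal C.$$

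Averaged over $s_t$, the variance of a unit vector $w$ is $(w_1^2+w_{t+1}^2)/4\le\frac12$. The vector $(1,s_1,\dots,s_{n-1})$ has variance one in every trial. So maximization has regret at least $(n-1)/2$.

On the face $w_1=1$ the same average is at least $\frac14$, whereas $(1,-s_1,\dots,-s_{n-1})$ has loss zero. So minimization on this face has regret at least $(n-1)/4$.

*The non-negative part.* Let $k=\lfloor n/2\rfloor$. Let $X$ be the subspace on which the $k$ sums $w_{2i-1}+w_{2i}$ are equal and, for odd $n$, also $w_n=0$. For a non-negative unit vector in $X$ the common sum is at least one. Hence $\frac12(w_{2i-1}^2+w_{2i}^2)\ge\frac14$ for every $i$.

We proceed in $k$ rounds as in the proof of Theorem 4.1. In round $i$ the adversary repeats a matrix in $\mathcal C$ with kernel $X$ until one of $e_{2i-1}e_{2i-1}^\top$ and $e_{2i}e_{2i}^\top$ would cause loss at least $\frac14-\delta$. It then presents that dyad. By the same compactness argument, a round that never ends gives unbounded loss.

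After the last round, put a zero in the presented coordinate of each pair and a one in the other. This gives a non-negative unit vector in $X$ with loss zero. Since $\delta>0$ is arbitrary, the minimax regret is at least $k/4$.
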